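# With noise, one neuron replaces any width: exact generation and optimal depth for neural SDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural stochastic differential equations (SDEs) of limited width are known to approximate densities in $L^2$, a property attributed to the smoothing effect of noise. We show that noise does much more. Consider a reflected SDE in dimension $d$ whose drift is a single neuron at each instant, with any Lipschitz, non-affine activation. First, this model reproduces *exactly* the terminal law of every shallow network of finite or infinite width, with an arbitrarily small increase in the weight bound. Consequently, the class of laws generated with bounded weights does not depend on the width, the initial law or the time horizon, and it contains every noised data distribution. Second, the number of weight switches needed to reach all noised data distributions within error $\varepsilon$ is $\Theta((\log 1/\varepsilon)^{d/2})$. Third, both statements fail without noise. For example, a noiseless ReLU neuron started from the uniform law needs $\Omega(1/\varepsilon)$ switches for each nonuniform target in this class.

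## 1. INTRODUCTION

Score-based generative models produce samples by running either a stochastic or a deterministic reverse process [1]. With the exact score, the two processes have the same marginals. Once the drift is restricted to a neural architecture, it is natural to ask whether noise changes what can be generated, and at what cost.

Elamvazhuthi, Oymak and Pasqualetti [2] posed this as a control problem for the Fokker–Planck equation. They showed that a neural SDE of width $d$ tracks density trajectories in $L^2$ by switching rapidly among the neurons of a wide network. Without noise, the same construction gives Wasserstein convergence [3]. Their limited width theorem is approximate and has no rate. Their evidence that noise is necessary is that a particular estimate breaks down without it.

Deterministic flows can in fact approximate densities in strong metrics. One ReLU neuron suffices in total variation [4] and in relative entropy [5], and $O(\varepsilon^{-2})$ switches suffice for smooth transport maps [6]. Narrow flows imitate wide ones with error $O(1/N)$ after $N$ switches [7]. A benefit of noise therefore has to be sought in something finer than universality. Exact controllability of the Fokker–Planck equation is known locally when the drift is a free function on a subdomain [8], and for a scalar control under a spectral gap condition [9]. Neither result covers a neural drift in general dimension.

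This paper makes three contributions.

i) We prove that with noise, one neuron generates exactly the same laws as a shallow network of any width. We characterize these laws as those that can be approximated with uniformly bounded weights.

ii) We determine, up to constant factors, the number of switches needed for noised data. It is polylogarithmic in the accuracy.

iii) We prove lower bounds without noise. They give an exponential gap in depth, and targets that no noiseless sigmoidal network of finite width generates.

Several ideas are borrowed. Rapid switching is the method of [2, 3], and it has been used to stabilize parabolic equations in [10]. Treating growing frequency bands on shrinking time intervals goes back to Lebeau and Robbiano [11], with feedback versions in [12, 13]. Feedback through an approximate identity is due to Azouani and Titi [14]. Extracting monomials from a neuron by varying its inner weight is classical [15, 16]. What connects these tools here is that every admissible activation resolves frequency $n$ at cost $e^{O(n\log n)}$, whereas noise permits damping at rate $n^2$.

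Section 2 states the problem and Section 3 fixes notation. Section 4 presents the results, which are proved in Appendix A.

## 2. Problem Formulation and Motivation

Let the forward process be reflected Brownian motion in a bounded domain $\Omega\subset\mathbb R^d$, started from a data law $\mu$. Its law at time $t$ is $e^{t\Delta}\mu$, where $\Delta$ is the Neumann Laplacian. The reverse process is usually stopped at a small noise level $\delta>0$. Its ideal outputs are then the *noised data distributions*
$$\mathcal Q_\delta=\{e^{\delta\Delta}\mu:\ \mu\text{ a probability measure on }\bar\Omega\}.$$
The measure $\mu$ may be singular or have disconnected support.

The sampler is the reflected SDE
$$dX=V_t(X)\,dt+\sqrt2\,d\mathbf W+d\psi,\qquad X_0\sim\rho_0,\tag{1}$$
where $\psi$ is the normal reflection term. Its density solves
$$\partial_t\rho=\Delta\rho-\nabla\cdot(V\rho)\ \text{ in }\Omega,\qquad \vec n\cdot(\nabla\rho-V\rho)=0\ \text{ on }\partial\Omega.\tag{2}$$
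In [2] the drift is a sum of $d$ neurons. We use only one:
$$V_t(x)=a(t)\,\sigma(w(t)\cdot x+b(t)),\qquad a(t),w(t)\in\mathbb R^d,\quad b(t)\in\mathbb R.$$
The weights are piecewise constant, and the number of switches plays the role of depth.

We address the following problem. *Which laws does this model generate exactly when its weights stay bounded? How many switches does a given accuracy require? Do the answers change when the noise is removed?*

The bound on the weights matters in the first question. Concatenating ever more accurate approximate controls will in general produce a drift that blows up at the final time.

## 3. Notation and Preliminaries

Throughout, $\Omega$ is bounded, open and connected, and it either has a $C^2$ boundary or is a box. We write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$. The total variation norm is normalized to equal the $L^1$ norm on densities.

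Initial laws are probability densities in $L^2(\Omega)$. Under (1), any other initial law acquires such a density after an arbitrarily short time with zero drift. The constants $c,C>0$ may change from line to line. They may depend on fixed data such as $\Omega,\sigma,T,\delta$ and the weight bound.

**Assumption 1.** The activation $\sigma:\mathbb R\to\mathbb R$ is globally Lipschitz and not affine.

By [15], finite sums of neurons with a continuous activation are dense in the continuous functions on compact sets exactly when the activation is not a polynomial. Assumption 1 is therefore equivalent to the assumption of [2].

For a *budget* $R>0$, define
$$\mathcal D_R=\{x\mapsto a\,\sigma(w\cdot x+b):\ |w|\le R,\ |a|(1+|b|)\le R\}.$$
These fields are uniformly bounded and uniformly Lipschitz on $\bar\Omega$. A large bias is allowed only together with a small outer weight. For ReLU, homogeneity lets one take $|b|\le1$.

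Let $\mathcal K_R$ be the closed convex hull of $\mathcal D_R$ in $C(\bar\Omega)^d$. It is compact and symmetric, and it describes shallow networks of arbitrary, possibly infinite, width. A sum of $m$ neurons from $\mathcal D_R$ lies in $\mathcal K_{mR}$. We use three classes of controls of budget $R$.

- A *wide control* is a measurable map $V:[0,T]\to\mathcal K_R$.
- A *one-neuron control* is a piecewise constant map $V:[0,T)\to\mathcal D_R$ with finitely many switches in $[0,t]$ for each $t<T$.
- A *control of width $m$* is a sum of $m$ one-neuron controls.

Every control is understood to have a finite budget. Switches may accumulate at $T$, but the drift stays bounded there.

## 4. Analysis

Assumption 1 is in force throughout. Our first result shows that rapid switching can be made exact.

**Theorem 1 (One neuron replaces any width).** *Let $R'>R>0$, and let $\bar\rho$ solve (2) for a wide control of budget $R$. For every $\varepsilon>0$ there is $\varepsilon_0>0$ with the following property. Whenever $\|\rho_0-\bar\rho_0\|_2\le\varepsilon_0$, some one-neuron control of budget $R'$ gives a solution $\rho$ of (2) with*
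$$\sup_{t\in[0,T]}\|\rho_t-\bar\rho_t\|_2\le\varepsilon\qquad\text{and}\qquad\rho_T=\bar\rho_T.$$

The proof corrects the switching error by a feedback built from neurons. The feedback is accurate only up to frequency $n$, and the Laplacian absorbs what it misses. On an interval of length about $n^{-1/2}$, the error shrinks by a factor $e^{-cn^{3/2}}$. This outweighs the cost $e^{Cn\log n}$ of the next correction, so the added weights tend to zero.

**Corollary 2 (The generated class).** *For a probability measure $q$ on $\bar\Omega$, the following are equivalent.*

1. *For some $\rho_0$, $T$ and $R$, the measure $q$ is a weak limit of terminal laws of wide controls of budget $R$.*
2. *For every $\rho_0$ and every $T>0$, some one-neuron control gives $\rho_T=q$.*

*These conditions hold for every $q\in\mathcal Q_\delta$, $\delta>0$. They also hold for every positive density $q\in C^1(\bar\Omega)$ whose score $\nabla\log q$ lies in some $\mathcal K_R$.*

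For ReLU, the restriction to $\bar\Omega$ of any smooth vector field on $\mathbb R^d$ lies in some $\mathcal K_R$ [17]. One ReLU neuron therefore generates every density that is smooth and positive near $\bar\Omega$.

We next limit the depth. Given $\rho_0,T,\delta$, let $N_R(\varepsilon)$ be the least $N$ with the following property: for each $q\in\mathcal Q_\delta$, some one-neuron control of budget $R$ with at most $N$ switches gives $\|\rho_T-q\|_2\le\varepsilon$.

**Theorem 3 (Optimal depth).** *There is $R_0$ such that, for every $R\ge R_0$ and all sufficiently small $\varepsilon$,*
$$c\,(\log1/\varepsilon)^{d/2}\le N_R(\varepsilon)\le C\,(\log1/\varepsilon)^{d/2}.$$
*The constants $R_0$ and $C$ do not depend on $\rho_0$. The lower bound also holds for controls of any fixed width.*

The upper bound does not use averaging. By Carathéodory's theorem, $k+1$ short pulses cancel $k$ eigenmodes of the error to first order. Noise then damps all the other modes, including those excited by the pulses. With $N$ switches the error is at most $Ce^{-cN^{2/d}}$, even for a nonsmooth activation.

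Finally, we remove the noise. Consider $\dot x=V_t(x)$, either on $\mathbb R^d$ or with reflection in $\Omega$. The *error* of a control is the total variation distance between its terminal law and the target.

**Theorem 4 (Failure without noise).** *Let $q$ be a probability density on $\Omega$. The following hold for both noiseless models.*

*(a) Let $\sigma$ be ReLU, $\rho_0$ uniform, and $q\in C^1(\Omega)$ nonconstant. Every one-neuron control has positive error. With budget $R$ and at most $N$ switches, the error is at least $c/(N+1)$, where $c=c(q,\Omega,R,T)>0$.*

*(b) Let $\sigma$ be $\tanh$ or the logistic function, $\Omega$ a box, $\rho_0$ uniform, and $q\in\mathcal Q_\delta$ nonconstant. Every control of every finite width has positive error.*

*(c) Fix any activation satisfying Assumption 1, any width and any budget. For each small $\varepsilon$ there is a smooth density $\rho_0\ge1/(2|\Omega|)$ with $\|\nabla\rho_0\|_\infty\le1$ from which error $\varepsilon$ requires at least $c\,\varepsilon^{-d}/\log(1/\varepsilon)$ switches.*

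Wide noiseless ReLU controls do generate smooth nonconstant densities, since they include all smooth fields compactly supported in $\Omega$. Part (a) thus shows that Theorem 1 is false without noise. Together with Theorem 3, it also gives an exponential gap in depth for the same architecture, budget, initial law and target.

Part (b) shows that finite width cannot substitute for noise. Part (c) gives an exponential worst-case gap for every activation, including for the width and the class of initial densities considered in [2].

## 5. Conclusion

Noise lets a single neuron generate exactly what any shallow network generates. It also reduces the depth needed for noised data to the optimal order $(\log1/\varepsilon)^{d/2}$. These are statements about expressivity: the controls are constructed from the target, and the constants depend on the dimension. We do not know whether training finds such controls. We also do not know whether an algebraic lower bound holds for wider noiseless networks started from the uniform law.

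## Appendix A. Supplementary Results

We use three groups of standard facts.

**(F1) Elliptic estimates.** For $z$ of mean zero in the domain of the Neumann Laplacian,
$$\|z\|_2\le C\|\nabla z\|_2,\qquad\|\nabla z\|_{H^1}\le C\|\Delta z\|_2,\qquad\|\nabla z\|_\infty\le C\|\Delta z\|_\infty.$$
See [18]; on a box, use even reflection. Let $E_K$ be the span of the eigenfunctions of $-\Delta$ with eigenvalues in $(0,K^2]$. By Weyl's law, $\dim E_K$ is comparable to $K^d$ for large $K$.

**(F2) Energy and Duhamel formulas.** Let $\|V\|_\infty\le M$ and $g\in L^2((0,T)\times\Omega)^d$. For $L^2$ initial data, the equation $\partial_ty=\Delta y-\nabla\cdot(Vy+g)$ with zero total boundary flux has a unique weak solution. It lies in $C([0,T];L^2)$ and satisfies
$$\|y_t\|_2^2\le e^{M^2(t-s)}\Big(\|y_s\|_2^2+\int_s^t\|g_r\|_2^2\,dr\Big),\tag{3}$$
$$y_t=e^{(t-s)\Delta}y_s+\int_s^tG(t-r)(V_ry_r+g_r)\,dr,\qquad G(t)=(\nabla e^{t\Delta})^*.\tag{4}$$
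By the spectral theorem, $G(t)$ is compact, $\|G(t)\|\le t^{-1/2}$, $\|G'(t)\|\le t^{-3/2}$ and $G(t)=e^{t\Delta/2}G(t/2)$.

**(F3) Two-sided bounds.** Given $M,t_0>0$, there are $c_0,C_0>0$, depending only on $\Omega,M,t_0$, such that every probability solution of (2) with $\|V\|_\infty\le M$ satisfies $c_0\le\rho_t\le C_0$ for $t\ge t_0$. This follows from conservation of mass and the parabolic Harnack inequality [19], applied at the boundary after flattening and even reflection. In particular, $e^{t\Delta}$ maps finite measures boundedly into $L^\infty$.

The next two lemmas are versions of results in [2]. We include proofs in the form needed here.

**Lemma 5 (Switching).** *Fix the initial density.*

*(a) If uniformly bounded drifts $V^n$ converge weakly-$*$ to $V$, their solutions converge in $C([0,T];L^2)$.*

*(b) The solution for a wide control is a limit in $C([0,T];L^2)$ of solutions for one-neuron controls with the same budget and finitely many switches.*

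*Proof.* (a) By (3), $V^n\rho^n$ is bounded in $L^\infty(0,T;L^2)$. The kernel $G$ is compact-valued, norm continuous for $t>0$, and integrable in norm. By (4) and the Arzelà–Ascoli theorem, $(\rho^n)$ is precompact in $C([0,T];L^2)$. Along a subsequence converging to some $\rho$, we have $V^n\rho^n\rightharpoonup V\rho$. Hence $\rho$ is the unique solution for $V$.

(b) Approximate the control in $L^1(0,T;C(\bar\Omega)^d)$ by step functions whose values are finite convex combinations $\sum\lambda_if_i$, with $f_i\in\mathcal D_R$. Cycling ever faster through the $f_i$, with time fractions $\lambda_i$, converges weakly-$*$ to this combination. Apply (a). ∎

**Lemma 6 (Approximate controllability).** *For probability densities $\rho_0,q\in L^2$ and $T,\varepsilon>0$, some one-neuron control with finitely many switches gives $\|\rho_T-q\|_2\le\varepsilon$.*

*Proof.* Use zero drift until time $T/2$, and choose $s>0$ with $\|e^{s\Delta}q-q\|_2\le\varepsilon/2$. Let $p_t$, $t\in[T/2,T]$, interpolate linearly between $e^{T\Delta/2}\rho_0$ and $e^{s\Delta}q$. By (F3), $p$ is bounded above and away from zero, and $\Delta p$ is bounded.

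Following Moser [20], solve $-\Delta\phi=\partial_tp$ with Neumann conditions and set $V=(\nabla p+\nabla\phi)/p$. This drift is bounded by (F1), and $p$ solves (2). Moreover, $V$ is an almost everywhere limit of uniformly bounded continuous fields. By [15], each of these is a uniform limit of step functions with values in finite sums of neurons. Apply both parts of Lemma 5. ∎

The following lemma is the only quantitative information about $\sigma$ that the constructions need.

**Lemma 7 (Cost of frequency $n$).** *Fix $R>0$. For every integer $n\ge2$ there is a bounded linear operator $I_n:L^2(\Omega)^d\to C(\bar\Omega)^d$ such that*
$$I_nv\in n^{Cn}\|v\|_2\,\mathcal K_R,\qquad\|v-I_nv\|_2\le\frac Cn\|v\|_{H^1},$$
*the second bound holding for $v\in H^1(\Omega)^d$.*

*Proof.* Choose $\ell\ge1$ with $|x|\le\ell$ on $\Omega$. Say that $g:[-\ell,\ell]\to\mathbb C$ has *cost* at most $\Lambda$ if
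$$g(s)=\int_{[0,R]\times\mathbb R}\sigma(ws+b)\,d\nu(w,b),\qquad\int(1+|b|)\,d|\nu|\le\Lambda,$$
for a complex measure $\nu$. In that case, for $a\in\mathbb C^d$ and a unit vector $\theta$, the field $\operatorname{Re}(a\,g(\theta\cdot x))$ lies in $(|a|\Lambda/R)\mathcal K_R$.

*Step 1: a prescribed Taylor coefficient.* The tempered distribution $\sigma$ is not a polynomial, so its Fourier transform is not supported at the origin. Hence there is $\hat\chi\in C_c^\infty(\mathbb R\setminus\{0\})$ such that $\chi(b)=\int e^{ib\xi}\hat\chi(\xi)\,d\xi$ satisfies $\int\sigma\chi=1$. Define
$$\chi_k(b)=\int e^{ib\xi}(-i\xi)^{-k}\hat\chi(\xi)\,d\xi,\qquad g_k(z)=\int\sigma(b)\chi_k(b-z)\,db.$$
Three integrations by parts give $|\chi_k(b-z)|\le C^{k+1}(1+|b|)^{-3}$ for real $b$ and complex $|z|\le1$. So all Taylor coefficients at $0$ of the entire function $g_k$ are bounded by $C^{k+1}$. Since $(-\partial)^k\chi_k=\chi$, the coefficient of $z^k$ is $1/k!$. For $0\le w\le R$, the function
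$$s\mapsto g_k(ws)=\int\sigma(ws+b)\chi_k(b)\,db$$
has cost at most $C^{k+1}$.

*Step 2: monomials.* Let $p$ be a large integer and $0\le k\le p$. Choose $\alpha_0,\dots,\alpha_{2p}$ so that $\sum_j\alpha_jP(j/2p)$ is the $k$th coefficient of $P$, for every polynomial $P$ of degree at most $2p$. Lagrange's formula gives
$$\sum_j|\alpha_j|\le\sum_j\frac{2^{2p}(2p)^{2p}}{j!\,(2p-j)!}\le(4e)^{2p}.$$
Put $h=p^{-3}$ and
$$m_k(s)=k!\,h^{-k}\sum_j\alpha_j\,g_k\Big(\frac{hj}{2p}\,s\Big).$$
The Taylor terms of $g_k$ of degree at most $2p$ contribute exactly $s^k$. Therefore, for $|s|\le\ell$ and large $p$,
$$|m_k(s)-s^k|\le k!\,h^{-k}C^p(h\ell)^{2p+1}\le C^pp^{-2p}\le p^{-p}.$$
The cost of $m_k$ is at most $k!\,h^{-k}C^p\le p^{5p}$.

*Step 3: plane waves.* Let $0\le\lambda\le n$, and let $p$ be a sufficiently large fixed multiple of $n$. The function $\sum_{k\le p}(i\lambda)^km_k(s)/k!$ has cost at most $e^np^{5p}\le n^{Cn}$. On $[-\ell,\ell]$ it differs from $e^{i\lambda s}$ by at most
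$$\frac{(n\ell)^{p+1}}{(p+1)!}+e^np^{-p}\le e^{-n}.$$

*Step 4: the operator.* Extend $v$ to a field compactly supported in a fixed cube, using a linear extension that is bounded on both $L^2$ and $H^1$. Expand it in a Fourier series $\sum v_\xi e^{i\xi\cdot x}$. Discarding the terms with $|\xi|>n$ causes an $L^2$ error of at most $Cn^{-1}\|v\|_{H^1}$. Also $\sum_{|\xi|\le n}|v_\xi|\le Cn^{d/2}\|v\|_2$. Define $I_nv$ by replacing each remaining plane wave with its approximation from Step 3 and taking the real part. Both bounds follow. ∎

**Proof of Theorem 1.** Let $V$ be the wide control, let $M$ bound the fields in $\mathcal K_{R'}$, and put $\kappa=R'/R-1$. Then $\mathcal K_R+\kappa\mathcal K_R\subset\mathcal K_{R'}$. Take $c_0,C_0$ from (F3) with $t_0=T/2$. For a solution $\rho$, write
$$u=\rho-\bar\rho,\qquad z=(-\Delta)^{-1}u,\qquad\|u\|_{-1}=\|\nabla z\|_2\le C\|u\|_2.$$

*Step 1: feedback.* Suppose that $\rho$ has been produced up to a time $s\ge T/2$ by a drift bounded by $M$. Continue with the drift $V+F$, where
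$$F_t=-\gamma_nI_n\nabla z_t$$
and $\gamma_n>0$ is chosen below. The map $u\mapsto F$ is bounded and linear from the mean-zero functions in $L^2$ to $C(\bar\Omega)^d$. The contraction principle applied to (4) gives a local solution. By (3), it continues as long as $F$ stays bounded.

As long as
$$\gamma_nn^{Cn}\|u_t\|_{-1}<\kappa,\tag{5}$$
with $C$ from Lemma 7, we have $F_t\in\kappa\mathcal K_R$. The drift then lies in $\mathcal K_{R'}$, so $c_0\le\rho_t\le C_0$.

Test the equation $\partial_tu=\Delta u-\nabla\cdot(Vu+F\rho)$ against $z$. Lemma 7 and (F1) give a constant $C_1$, independent of $n$, such that
$$\begin{aligned}\frac12\frac d{dt}\|u\|_{-1}^2&=-\|u\|_2^2+\int uV\cdot\nabla z-\gamma_n\int\rho|\nabla z|^2+\gamma_n\int\rho\,(\nabla z-I_n\nabla z)\cdot\nabla z\\&\le-\|u\|_2^2+\Big(M+\frac{C_1\gamma_n}n\Big)\|u\|_2\|u\|_{-1}-c_0\gamma_n\|u\|_{-1}^2\\&\le\Big(\frac{M^2}2+\frac{C_1^2\gamma_n^2}{2n^2}-c_0\gamma_n\Big)\|u\|_{-1}^2.\end{aligned}$$
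Choose $\gamma_n=c_0n^2/C_1^2$. For all large $n$ we obtain
$$\|u_t\|_{-1}\le e^{-cn^2(t-s)}\|u_s\|_{-1}.\tag{6}$$
By continuity, if (5) holds at time $s$, then (5) and (6) hold on all of $[s,T]$.

*Step 2: iteration.* Set
$$n_j=16^j,\qquad t_j=T-4^{-j},\qquad r_j=\exp(-32^j).$$
We have $n_j\log n_j=O(j16^j)$ and $n_j^2(t_{j+1}-t_j)=\frac34\,64^j$. So if $j_0$ is large, then $t_{j_0}\ge T/2$ and, for all $j\ge j_0$,
$$\gamma_{n_j}n_j^{Cn_j}r_j\le r_j^{1/2}<\kappa,\qquad e^{-cn_j^2(t_{j+1}-t_j)}\le\tfrac12r_{j+1}.$$
By Lemma 5 and (3), if $\varepsilon_0$ is small enough, a one-neuron control of budget $R$ with finitely many switches keeps both $\|u_t\|_2$ and $\|u_t\|_{-1}$ below $r_{j_0}$ on $[0,t_{j_0}]$.

Suppose that $\|u_{t_j}\|_{-1}\le r_j$. Step 1 with $n=n_j$ produces a drift on $[t_j,t_{j+1}]$ with $F_t\in r_j^{1/2}\mathcal K_R$ and final error at most $r_{j+1}/2$ in $\|\cdot\|_{-1}$. Viewed as a fixed function of time, this drift is a wide control of budget $R'$.

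By Lemma 5, replace it with a one-neuron control of budget $R'$ with finitely many switches, changing the solution by at most $r_{j+1}/2$ in both norms. Then $\|u_{t_{j+1}}\|_{-1}\le r_{j+1}$, which continues the induction. Applying (3) to the feedback solution with $g=F\rho$, and adding the replacement error, also gives
$$\|u_t\|_2\le e^{M^2(t-t_j)/2}\big(\|u_{t_j}\|_2+Cr_j^{1/2}\big),\qquad t\in[t_j,t_{j+1}].$$
Hence $\sup_t\|u_t\|_2\le C\sum_{j\ge j_0}r_j^{1/2}$, which is at most $\varepsilon$ if $j_0$ was chosen large enough.

The concatenated control has budget $R'$, so its solution is continuous in $L^2$ on the closed interval $[0,T]$. Since $\|u_{t_j}\|_{-1}\to0$, we conclude that $u_T=0$. ∎

**Proof of Corollary 2.** Clearly 2 implies 1. Assume 1. The wide controls of budget $R$ form a convex, closed subset of $L^2((0,T)\times\Omega)^d$ that is bounded in $L^\infty$. A subsequence of the approximating controls therefore converges weakly-$*$ to a wide control. By Lemma 5, its solution satisfies $\bar\rho_T=q$.

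Take any other initial density and any horizon $T'$, and put $\eta=\min(T,T')/2$. Theorem 1, applied to $\bar\rho$ on $[T-\eta,T]$, supplies a radius $\varepsilon_0$. Lemma 6 brings the new initial density within $\varepsilon_0$ of $\bar\rho_{T-\eta}$ in time $T'-\eta$. Theorem 1 then completes the transfer, which proves 2.

Finally, $e^{\delta\Delta}\mu$ is reached from $e^{\delta\Delta/2}\mu$ with zero drift, and $q$ is stationary for the drift $\nabla\log q$. Both examples therefore satisfy 1. ∎

For Theorem 3, put $\eta=\min(T,\delta)/2$ and
$$\bar\rho_t=e^{(\delta-T+t)\Delta}\mu,\qquad t\in[T-\eta,T].$$
Uniformly in $\mu$ and $t$, we have $c_0\le\bar\rho_t\le C_0$ and $\|\partial_t\bar\rho_t\|_2\le C$. Again write $u=\rho-\bar\rho$.

**Lemma 8 (One block of pulses).** *There is $L_*$, independent of $\mu$, with the following property. Let $L\ge L_*$, $\tau\ge L^{-1/4}$ and $[s,s+\tau]\subset[T-\eta,T]$. If $\|u_s\|_2\le e^{-L}$, then a one-neuron control of budget $1$ with at most $C(L/\tau)^{d/2}$ switches gives $\|u_{s+\tau}\|_2\le e^{-4L/3}$.*

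*Proof.* Put $K^2=2L/\tau$, so that $K\log K=o(L)$. All $o(L)$ terms below are uniform in $s,\tau,\mu$. Let $P$ be the orthogonal projection onto $E_K$, and let $k=\dim E_K\le CK^d$. For a field $f$, define $Sf\in E_K$ by
$$\langle Sf,\phi\rangle=\int\bar\rho_s\,f\cdot\nabla\phi,\qquad\phi\in E_K.$$

Let $\phi\in E_K$ have unit norm. By (F1), $\|\nabla\phi\|_{H^1}\le CK\|\nabla\phi\|_2$ and $\|\nabla\phi\|_2\ge c$. Apply Lemma 7 with $R=1$ and $n=\lceil C'K\rceil$, for a large constant $C'$. This gives
$$\langle SI_n\nabla\phi,\phi\rangle\ge\tfrac12c_0\|\nabla\phi\|_2^2,\qquad\text{hence}\qquad\sup_{f\in\mathcal D_1}\langle Sf,\phi\rangle\ge cn^{-Cn}=e^{-o(L)}.$$
By separation in finite dimensions, the convex hull of $S\mathcal D_1$ contains a ball of radius $e^{-o(L)}$ about $0$. Carathéodory's theorem now gives $f_0,\dots,f_k\in\mathcal D_1$ and $\alpha_i\ge0$ with
$$Pu_s+\sum_i\alpha_iSf_i=0,\qquad\alpha:=\sum_i\alpha_i\le e^{-L+o(L)}.\tag{7}$$

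Put $h=e^{-L/2}$. Use the drift $V=(\alpha_i/h)f_i$ on $[s+ih,s+(i+1)h)$ for $0\le i\le k$, and zero drift afterwards. For large $L$ we have $\alpha\le h$ and $(k+1)h\le\tau/2$. So the budget is $1$, and the pulses fit in the first half of the interval. By (3) with $g=V\bar\rho$,
$$\sup_{r\in[s,s+\tau]}\|u_r\|_2\le C(e^{-L}+\alpha h^{-1/2})\le e^{-3L/4+o(L)}.$$
At every time $r$ during the pulses, therefore,
$$\|\rho_r-\bar\rho_s\|_2+\|G(s+\tau-r)-G(\tau)\|\le e^{-L/2+o(L)}.$$
Since $\int\|V_r\|_\infty\,dr\le C\alpha$, formula (4) shows that $u_{s+\tau}$ is within $e^{-3L/2+o(L)}$ of
$$y=e^{\tau\Delta}u_s+G(\tau)\Big(\bar\rho_s\sum_i\alpha_if_i\Big).$$

The function $y$ has mean zero. Moreover $PG(\tau)(\bar\rho_sf)=e^{\tau\Delta}Sf$, so (7) gives $Py=0$. Finally, $y=e^{\tau\Delta/2}y'$ with $\|y'\|_2\le e^{-L+o(L)}$. Thus
$$\|y\|_2\le e^{-K^2\tau/2}\|y'\|_2\le e^{-2L+o(L)}.$$
The claim follows for large $L$. ∎

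**Lemma 9 (Counting controls).** *Fix a width, a budget and a closed ball $B\subset\mathbb R^d$. For $0<r\le1/2$, the controls with at most $N$ switches can be covered by $((N+1)/r)^{C(N+1)}$ sets of diameter at most $r$ in $L^2(0,T;C(B)^d)$.*

*Proof.* Neurons in $\mathcal D_R$ with $|b|\le1/r$ depend on their parameters with Lipschitz constant $C/r$. The others have $|a|\le Rr$, so on $B$ they are within $Cr$ of a bounded constant vector. Hence $\mathcal D_R$ has a $Cr$-net of size $r^{-C}$.

Round each neuron to this net, and each switching time to a multiple of $r^2/(N+1)$. This changes the control by at most $Cr$ in the stated norm. Counting the possibilities and rescaling $r$ proves the lemma. ∎

**Proof of Theorem 3.** *Upper bound.* Let $L_j=(4/3)^jL_0$. Choose $L_0\ge L_*$ so large that $\frac\eta4(j+1)^{-2}\ge L_j^{-1/4}$ for every $j\ge0$.

Use zero drift until time $(T-\eta)/2$. As $\rho_0$ and $\mu$ vary, the pairs $(\rho_{(T-\eta)/2},\bar\rho_{T-\eta})$ lie in a compact set of pairs of probability densities in $L^2\times L^2$. By Lemma 6 and (3), each pair in this set has a neighborhood on which a single control achieves $\|u_{T-\eta}\|_2\le e^{-L_0}$. A finite subcover gives a common budget $R_0\ge1$ and a common bound $N_0$ on the number of switches.

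Let $J$ be the least integer with $L_J\ge\log(1/\varepsilon)$. Apply Lemma 8 successively with $L=L_j$ and
$$\tau_j=\frac\eta4\Big(\frac1{(j+1)^2}+\frac1{(J-j)^2}\Big),\qquad0\le j<J.$$
These lengths sum to less than $\eta$. Use zero drift for the remaining time, which does not increase the error. The final error is at most $e^{-L_J}\le\varepsilon$. The number of switches is at most
$$N_0+C\sum_{j<J}(L_j/\tau_j)^{d/2}\le N_0+CL_J^{d/2}\sum_{i\ge1}(3/4)^{id/2}\,i^d\le C(\log1/\varepsilon)^{d/2}.$$

*Lower bound.* Suppose that $N$ switches suffice, at some fixed width. By (3), the terminal density is a Lipschitz function of the control in $L^2(0,T;C(\bar\Omega)^d)$. By Lemma 9, $\mathcal Q_\delta$ is then covered by $((N+1)/\varepsilon)^{C(N+1)}$ balls of radius $C\varepsilon$.

Choose $K$ with $e^{(1+\delta)K^2}=\varepsilon^{-1/2}$. Since $e^\Delta:L^2\to L^\infty$ is bounded,
$$\|e^{-\delta\Delta}\phi\|_\infty\le C\varepsilon^{-1/2}\|\phi\|_2,\qquad\phi\in E_K.$$
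If $\|\phi\|_2\le c\varepsilon^{1/2}$, it follows that $|\Omega|^{-1}+e^{-\delta\Delta}\phi$ is a probability density, so $|\Omega|^{-1}+\phi\in\mathcal Q_\delta$. Comparing volumes in $E_K$ shows that the cover has at least $(c\varepsilon^{-1/2})^{\dim E_K}$ elements. Therefore
$$(N+1)\log\frac{N+1}\varepsilon\ge c\,(\log1/\varepsilon)^{d/2+1},$$
which gives the result. ∎

**Proof of Theorem 4.** Let $\Phi_{s,t}$ be the flow without reflection, and put $\Phi=\Phi_{0,T}$. These maps are bi-Lipschitz, with constants that depend only on $\sigma$, $T$, the width and the budget.

*Removing reflection.* We claim that the reflected trajectories that touch $\partial\Omega$ end in a Lebesgue null set. Let $s$ be the last contact time and $z$ the contact point, so that the endpoint is $\Phi_{s,T}(z)$. The cases where $s$ is $0$, $T$ or a switching time contribute countably many null sets $\Phi_{s,T}(\partial\Omega)$.

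Otherwise $s$ is interior to an interval on which $V$ is constant in time. Then $V(z)$ is tangent to the boundary or, for a box, to a face containing $z$. Indeed, an inward velocity would prevent arrival at $z$, and an outward velocity would prevent departure.

Divide this time interval into $O(1/h)$ pieces of length at most $h$. At the end of a piece, the free trajectories that left tangentially during that piece lie within $O(h^2)$ of the boundary, or of a bounded part of a face hyperplane. Their endpoints at time $T$ thus lie in a set of measure $O(h^2)$. Summing over the pieces and letting $h\to0$ proves the claim.

Since $q$ has a density, the probability of contact is at most the error of the reflected model. Without contact the two models agree. So the error without reflection is at most three times the error with reflection, and it suffices to treat the former. In that model the terminal density is
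$$p=|\Omega|^{-1}\det D\Phi^{-1}\;\mathbf 1_{\Phi(\Omega)}.$$

*(a)* Let the weights be $(a_i,w_i,b_i)$ on $[t_i,t_{i+1})$, for $i\ge0$. The flow over this interval preserves $H_i=\{w_i\cdot x+b_i>0\}$ and is the identity outside it. On $H_i$ its Jacobian is $e^{\beta_i}$, where $\beta_i=(t_{i+1}-t_i)\,a_i\cdot w_i$. Hence, with $U_i=\Phi_{t_i,T}(H_i)$,
$$p=|\Omega|^{-1}\exp\Big(-\sum_i\beta_i\mathbf 1_{U_i}\Big)\mathbf 1_{\Phi(\Omega)}\quad\text{a.e.},\qquad\sum_i|\beta_i|\le R^2T.$$
This also holds for infinitely many switches, because the bi-Lipschitz constant of $\Phi_{t_i,T}$ tends to $1$.

Fix a closed cube in $\Omega$ on which some partial derivative of $q$ is bounded away from zero, and divide it into cubes of side $h$. By the bi-Lipschitz bounds, each of $\partial\Phi(\Omega),\partial U_0,\partial U_1,\dots$ meets at most $Ch^{1-d}$ of these cubes. Given $N$, we can therefore choose $h$ comparable to $1/(N+1)$ so that at least half of the cubes avoid $\partial\Phi(\Omega),\partial U_0,\dots,\partial U_N$.

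On such a cube $Q$, the oscillation of $p$ is at most $C\sum|\beta_i|$, the sum being over those $i>N$ for which $\partial U_i$ meets $Q$. On the other hand, the $L^1(Q)$ distance from $q$ to any constant is at least $ch^{d+1}$. Summing over these cubes gives
$$\|p-q\|_1\ge h\Big(c-C\sum_{i>N}|\beta_i|\Big).$$
With at most $N$ switches the sum is empty, which gives the rate. For any control the sum tends to zero as $N\to\infty$, so the error is positive.

*(b)* The fields $V_t$ are holomorphic and uniformly bounded on a fixed complex tube around $\mathbb R^d$. Hence $\Phi^{-1}$ is real analytic on $\mathbb R^d$. The cosine series of $q\in\mathcal Q_\delta$ extends $q$ to a periodic real analytic function on $\mathbb R^d$. Suppose that the error is zero. Since $q>0$ on $\Omega$, analytic continuation and Liouville's formula give
$$|\Omega|\,q(y)=\exp\Big(-\int_0^T(\nabla\cdot V_t)\big(\Phi_{t,T}^{-1}(y)\big)\,dt\Big)\qquad\text{for all }y\in\mathbb R^d.$$

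Choose a direction $\theta$ that is orthogonal to none of the countably many nonzero inner weights. Trajectories move a bounded distance, and $\sigma'$ vanishes at $\pm\infty$. By dominated convergence, $|\Omega|\,q(y+r\theta)\to1$ as $r\to\infty$, for every $y$. Along some sequence $r\to\infty$, the points $r\theta$ tend to $0$ modulo the period lattice. Thus $q(y)=1/|\Omega|$ for all $y$, a contradiction.

*(c)* Place $k\ge ch^{-d}$ disjoint cubes $x_i+(0,h)^d$ in $\Omega$. Fix a nonzero $\zeta\in C_c^\infty((0,1)^d)$ with mean zero, $|\zeta|\le1$ and $|\nabla\zeta|\le1$. For $\omega\in\{\pm1\}^k$ and small $h$,
$$\rho^\omega=|\Omega|^{-1}+h\sum_i\omega_i\,\zeta\big((x-x_i)/h\big)$$
is an initial density of the required kind. By the Gilbert–Varshamov bound, there are $e^{ck}$ sign vectors that differ pairwise in at least $k/8$ positions. For two of them, the function $f=(\rho^\omega-\rho^{\omega'})/2h$, extended by zero, satisfies
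$$|f|\le1,\qquad|\nabla f|\le1/h,\qquad\int f\,(\rho^\omega-\rho^{\omega'})\ge c_1h.$$
Take $h=3\varepsilon/c_1$.

Suppose that each of these densities can be steered to within $\varepsilon$ of $q$ with at most $N$ switches, by a flow $\Phi_\omega$. Total variation is invariant under homeomorphisms, so $(\Phi_\omega^{-1})_\#q$ is within $\varepsilon$ of $\rho^\omega$. Testing against $f$ gives
$$\sup_\Omega|\Phi_\omega^{-1}-\Phi_{\omega'}^{-1}|\ge h(c_1h-2\varepsilon)=h\varepsilon.$$
Backward trajectories from $\Omega$ stay in a fixed ball $B$. By Grönwall's inequality, the corresponding controls are therefore $c\varepsilon^2$-separated in $L^2(0,T;C(B)^d)$. Lemma 9 yields $(N+1)\log((N+1)/\varepsilon)\ge c\varepsilon^{-d}$, which proves (c). ∎
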